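\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}

\title[The optimal sector for the Marchenko-Pastur deconvolution]{On the optimal sector for the free deconvolution by the Marchenko-Pastur law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}_+}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\f}{\frac}
\newcommand{\la}{\lambda}
\newcommand{\tl}{\theta_\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\arc}{\boxplus_{\lambda}}
\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\inv}{^{\langle -1\rangle}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{Th}{Theorem}
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
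\theoremstyle{definition}
\newtheorem{rmq}[Th]{Remark}

\subjclass[2020]{46L54, 60B20, 30C15}
\keywords{free deconvolution, Marchenko-Pastur law, rectangular free convolution, zeros of polynomials}

\begin{document}

\begin{abstract}
A formula of Debbah and Ryan, generalized by Benaych-Georges, expresses the effect of a Gaussian noise on a large rectangular matrix by means of the free deconvolution by the Marchenko-Pastur law with ratio $\la$. For many laws this deconvolution does not exist on $[0,+\infty)$, and the formula is then only formal. We prove that for $0<\la<1$, every law on $[0,+\infty)$ has a deconvolution which is a probability measure on the complex sector $|\arg t|\le 2\arcsin\sqrt\la$, and that the formula holds with this measure. The angle is optimal, even if complex measures and weak limits are allowed. The proof rests on an extension, to all polynomials with nonnegative roots, of the sector theorem of Saff and Varga for the Pad\'e approximants of the exponential.
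\end{abstract}

\maketitle

\section*{Introduction}

Free convolutions describe what a Gaussian perturbation does to the singular values of a large matrix. Let $G$ be an $n$ by $p$ matrix with independent $N(0,1/p)$ entries, and let $n,p\to\infty$ with $n/p\to\la\in(0,1]$. The spectral law of $GG^*$ tends to the {\em Marchenko-Pastur law} $\mu_\la$, which has mean $1$ and variance $\la$. Let $B$ and $A$ be independent of $G$, with sizes $n$ by $n$ and $n$ by $p$, and suppose that the spectral laws of $BB^*$ and $AA^*$ tend to $\sigma$ and $\mu$. Then those of $(BG)(BG)^*$ and $(A+G)(A+G)^*$ tend to $\sigma\bxt\mu_\la$ and $(\sqrt\mu\arc\sqrt{\mu_\la})^2$. Here $\bxt$ is the {\em free multiplicative convolution}, $\arc$ is the {\em rectangular free convolution} of \cite{bg09}, $\nu^2$ is the image of a symmetric law $\nu$ under $t\mapsto t^2$, and $\mu\mapsto\sqrt\mu$ is the inverse correspondence.

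The two operations are related by the implication
\be\label{DR}
\mu=\sigma\bxt\mu_\la\quad\Longrightarrow\quad(\sqrt\mu\arc\sqrt{\mu_\la})^2=(\sigma*\delta_1)\bxt\mu_\la ,
\ee
where $\sigma*\delta_1$ is the translate of $\sigma$ by $1$. Debbah and Ryan \cite{dr07} proved it for compactly supported laws. Benaych-Georges removed the hypothesis on the support in \cite{bg08}, and in \cite{bg10} he extended the formula to any two laws of the form $\sigma\bxt\mu_\la$. One hypothesis remains in these works: the {\em deconvolution} $\sigma$ of $\mu$ has to exist. The study of the set of laws for which it does is proposed in \cite{bg08}, where it is observed that $\delta_1$ is not among them. Outside this set, \eqref{DR} survives as a formal identity, but no probability measure plays the role of $\sigma$.

Later work on free deconvolution has mostly gone around the difficulty by staying away from the real line. Arizmendi, Tarrago and Vargas \cite[Th.~1.4]{atv20} compute the Cauchy transform of a multiplicative deconvolution on a half-plane $\im z>K$, where $K$ depends on the variance of the law to be deconvolved (see also \cite{t20}, and \cite{cgkv23} for a method based on contours). The result closest to ours is their Theorem 1.3. It says that for laws with finite variance, the {\em additive} deconvolution becomes a probability measure once it has been convolved with a sufficiently wide Cauchy law.

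In this note, we remove the remaining hypothesis for $0<\la<1$ by letting $\sigma$ live in the complex plane, and we determine exactly how much room is needed. Without any moment assumption, every law on $[0,+\infty)$ has a deconvolution which is a probability measure on the sector with half-angle
$$\tl=2\arcsin\sqrt\la=\arccos(1-2\la),$$
and \eqref{DR} holds with it. No smaller sector has this property. The results are stated in Section \ref{s1}, the construction is given in Section \ref{s2} and the lower bounds are proved in Section \ref{s3}. In the last section we deduce, for $\la\le1/2$, a functional which turns $\arc$ into the free additive convolution $\bxp$, and the addition of a Gaussian matrix into the classical convolution with a Cauchy law.

\section{The deconvolution in a sector}\label{s1}

Unless otherwise stated, $\la\in(0,1)$ is fixed. The word ``law'' means probability measure, sets of laws carry the weak topology, and $\Pp$ is the set of laws on $[0,+\infty)$. For $\theta\in[0,\pi)$, put
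$$\Sigma_\theta=\{re^{i\phi}\,:\,r\ge0,\ |\phi|\le\theta\}.$$
A {\em sectorial measure} is a complex measure, with finite total variation, carried by one of these sectors. For such a measure $\sigma$, the function
$$M_\sigma(z)=\int\f{zt}{1-zt}\,\ud\sigma(t)$$
is analytic outside the sector, and in particular near $(-\infty,0)$. We say that $\sigma$ is {\em a deconvolution} of $\mu\in\Pp$, and we write $\mu=\sigma\bxt\mu_\la$, if
\be\label{def}
M_\mu(z)=M_\sigma\big(z(1+\la M_\mu(z))\big)\qquad\text{for all }z<0.
\ee
This is the Marchenko-Pastur equation. For $\sigma\in\Pp$ it characterizes the usual convolution: leaving aside the trivial case of $\delta_0$, it amounts to $M_\sigma\inv(z)=(1+\la z)M_\mu\inv(z)$, and the $S$-transform of $\mu_\la$ is $1/(1+\la z)$ \cite{bv93,bg10}. The exponent $\inv$ denotes the inverse for composition. We shall see in Section \ref{s21} that $\sigma$ always determines $\mu$.

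\begin{Th}\label{main}
Let $\la\in(0,1)$ and $\mu\in\Pp$.

{\rm (i)} The law $\mu$ has a deconvolution which is a probability measure on $\Sigma_{\tl}$, invariant under complex conjugation. If $\mu$ is carried by $[0,b]$, this measure can be chosen with support in the disc $|t|\le4b$.

{\rm (ii)} For every deconvolution $\sigma$ of $\mu$ with total mass $1$,
$$(\sqrt\mu\arc\sqrt{\mu_\la})^2=(\sigma*\delta_1)\bxt\mu_\la.$$

{\rm (iii)} For $\theta\in[\tl,\pi)$, exactly one conjugation invariant law $D_\theta(\mu)$ on the pair of rays $\partial\Sigma_\theta$ is a deconvolution of $\mu$. The map $D_\theta$ is a homeomorphism from $\Pp$ onto a closed set of laws on $\partial\Sigma_\theta$.
\end{Th}

The next theorem shows that neither the angle nor the shape of the sector can be improved, even if one gives up positivity. For a closed set $K$ contained in some $\Sigma_\alpha$ with $\alpha<\pi$, let $U_K$ be the connected component of $\C\setminus K$ which contains $(-\infty,0)$.

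\begin{Th}\label{lower}
Let $\la\in(0,1)$.

{\rm (i)} Let $\theta\in[0,\tl]$, and let $\mu\in\Pp$ be a weak limit of laws each of which has a deconvolution (possibly complex) carried by $\Sigma_\theta$. Then
\be\label{atoms}
\la\,\mu(\{a\})\le\sin^2(\theta/2)\qquad\text{for all }a>0.
\ee
Equality is attained by a law having a deconvolution which is a probability measure on $\Sigma_\theta$. In particular, for $\theta<\tl$, there is a neighborhood of $\delta_1$ in which no law has a deconvolution carried by $\Sigma_\theta$.

{\rm (ii)} For $K$ as above, the following are equivalent:
\begin{itemize}
\item[(a)] every $\mu\in\Pp$ has a deconvolution which is a law on $K$;
\item[(b)] every $\delta_a$, $a>0$, has a deconvolution which is a complex measure on $K$;
\item[(c)] $U_K\cap\Sigma_{\tl}=\emptyset$.
\end{itemize}
\end{Th}

These results have a counterpart on the half-line. Equation \eqref{def} prescribes the values of $M_\sigma$ on the whole of $(-\infty,0)$; we denote this function by $N_\mu$ (see Section \ref{s21}). Let us call a law $\kappa$ on $(0,+\infty)$ a {\em smoothing law} if for every $\mu\in\Pp$, there is $\mu'\in\Pp$ such that
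$$M_{\mu'}(u)=\int N_\mu(cu)\,\ud\kappa(c)\qquad\text{for all }u<0.$$
When $\mu=\sigma\bxt\mu_\la$ with $\sigma\in\Pp$, this means that $\mu'$ is the law of the product of two independent variables with laws $\sigma$ and $\kappa$. So a smoothing law is a classical multiplicative noise which makes every formal deconvolution positive. For a sectorial measure $\sigma$ and $\xi\in\R$, put
$$\widehat\sigma(\xi)=\int_{t\ne0}t^{i\xi}\,\ud\sigma(t)\qquad\text{(principal branch).}$$

\begin{Th}\label{smooth}
Let $\la\in(0,1)$ and let $Y$ be a standard Cauchy variable. The law of $|Y|^{2\tl/\pi}$, whose transform is $1/\cosh(\tl\xi)$, is a smoothing law. Conversely, there is a constant $A_\la$ such that every smoothing law $\kappa$ satisfies
$$|\widehat\kappa(\xi)|\le A_\la\,\f{(1+|\xi|)^{3/2}}{\cosh(\tl\xi)}\qquad\text{for all }\xi\in\R.$$
\end{Th}

\begin{rmq}[Case $\la=1$]
The angle $\tl$ tends to $\pi$ as $\la\to1$, and Theorem \ref{main} does not extend to $\la=1$. Indeed, for $\la=1$ and $\mu=\delta_1$, equation \eqref{def} gives $M_\sigma(u)=u$ on $(-1,0)$, hence on $(-\infty,0)$ by analyticity. But $M_\sigma$ is bounded there for any sectorial $\sigma$, by \eqref{cone} below.
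\end{rmq}

\section{A proof of the existence theorem}\label{s2}

We shall obtain the deconvolution as a limit of root distributions of polynomials. Positivity is then automatic, and the main task is to locate the roots.

\subsection{Some facts about the transforms}\label{s21}
For $\mu\in\Pp$, the function
$$\omega_\mu(z)=z(1+\la M_\mu(z))=(1-\la)z+\la\int\f{z}{1-zt}\,\ud\mu(t)$$
has a positive derivative on $(-\infty,0)$, where it satisfies $z\le\omega_\mu(z)\le(1-\la)z$. It is therefore an analytic diffeomorphism of $(-\infty,0)$, and \eqref{def} says that on this half-line, $M_\sigma$ is equal to the analytic function $N_\mu=M_\mu\circ\omega_\mu\inv$. Since $M_\mu$ is nondecreasing, we have, for $u<0$,
\be\label{N}
\omega_\mu\inv(u)=\f{u}{1+\la N_\mu(u)},\qquad M_\mu\Big(\f{u}{1-\la}\Big)\le N_\mu(u)\le M_\mu(u)\le0.
\ee
Thus $N_\mu$ determines $\mu$, and $N_\mu(0^-)=0$. Moreover, for fixed $u$, the number $N_\mu(u)$ depends continuously on the pair $(\mu,\la)$. Indeed, $\omega_\mu(z)$ does for each $z$, and pointwise convergence of increasing homeomorphisms of $(-\infty,0)$ to another one implies pointwise convergence of their inverses.

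We shall use the elementary inequality
\be\label{cone}
|1+st|\ge(1+s|t|)\cos(\theta/2)\qquad(s>0,\ t\in\Sigma_\theta),
\ee
obtained by projecting on the bisector of $1$ and $t$. It shows that the functions $t\mapsto ut/(1-ut)$, $u<0$, are uniformly bounded on $\Sigma_\theta$.

\begin{lem}\label{facts}
{\rm (a)} For a sectorial measure $\sigma$, the restriction of $M_\sigma$ to $(-\infty,0)$ determines $\widehat\sigma$.

{\rm (b)} Let $\sigma_k$ be laws on $\Sigma_\theta$, $\theta<\pi$, such that $M_{\sigma_k}\to N_\mu$ pointwise on $(-\infty,0)$. Then $(\sigma_k)$ is relatively compact and its limit points are deconvolutions of $\mu$.

{\rm (c)} Let $K$ be a closed subset of $\Sigma_\alpha$, $\alpha<\pi$, and let $\sigma$ be a law on $\C$ with $\sigma(U_K)=0$. A planar Brownian motion with initial law $\sigma$ hits $K$ almost surely, and the law $\sigma^K$ of the first point hit satisfies $M_{\sigma^K}=M_\sigma$ on $(-\infty,0)$.
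\end{lem}

\begin{proof}
(a) The beta integral gives
$$\int_0^\infty\f{t\,s^{-i\xi}}{(1+st)^2}\,\ud s=\Gamma(1-i\xi)\Gamma(1+i\xi)\,t^{i\xi}$$
for $t>0$, hence for $t\in\C\setminus(-\infty,0]$ by analyticity. By \eqref{cone}, Fubini's theorem applies and yields
$$\int_0^\infty M_\sigma'(-s)s^{-i\xi}\,\ud s=|\Gamma(1+i\xi)|^2\,\widehat\sigma(\xi).$$

(b) Let $\sigma$ be a limit point of $(\sigma_k)$ among the laws on the compact set $\Sigma_\theta\cup\{\infty\}$. The function $t\mapsto ut/(1-ut)$ is continuous on this set, with value $-1$ at infinity, so its integral against $\sigma$ is $N_\mu(u)$. As $u\to0^-$, dominated convergence gives $\sigma(\{\infty\})=-N_\mu(0^-)=0$.

(c) The open set $U_K$ contains $\C\setminus\Sigma_\alpha$ and its boundary lies in $K$. The motion starts outside $U_K$ and almost surely enters it. Hence it hits $K$, and it stays in $\Sigma_\alpha$ up to the hitting time. The function $t\mapsto ut/(1-ut)$ is analytic near $\Sigma_\alpha$ and bounded on it, so optional stopping applies.
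\end{proof}

The measure $\sigma^K$ is the classical {\em balayage} of $\sigma$ on $K$. For $0<\theta<\pi$, the map $t\mapsto t^{\pi/(2\theta)}$ sends $\Sigma_\theta$ onto the right half-plane. By conformal invariance, for $r\ge0$,
\be\label{bal}
\text{the balayage of $\delta_r$ on $\partial\Sigma_\theta$ is the law of }\ r|Y|^{2\theta/\pi}e^{i\eps\theta},
\ee
where $Y$ is a standard Cauchy variable and $\eps$ is an independent uniform sign.

\subsection{Some preliminary results on polynomials}
Let $p\ge n\ge1$ be integers and $t_1,\dots,t_n\ge0$. Write $m=p-n$ and $(p)_k=p!/(p-k)!$, and let $e_k$ be the elementary symmetric functions. Define
\be\label{Q}
Q(w)=\sum_{k=0}^n(-1)^k\f{p^k}{(p)_k}\,e_k(t_1,\dots,t_n)\,w^{n-k}=\prod_{j=1}^n(w-w_j).
\ee
In the language of finite free probability \cite{mss22}, $Q$ is the multiplicative deconvolution of $\prod_j(w-t_j)$ by a Laguerre polynomial. Its roots are in general not real.

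\begin{propo}\label{roots}
Let $\theta=2\arcsin\sqrt{(n-1)/p}$. All the roots of $Q$ belong to $\Sigma_\theta$ and have modulus at most $4\max_jt_j$.
\end{propo}

When all the $t_j$ are equal to $1$, $w^{-n}Q(w)$ is the numerator of the Pad\'e approximant of type $(n,m)$ to the exponential, evaluated at $-p/w$, and the sector is the one found by Saff and Varga \cite{sv75}. When $\theta\le\pi/2$, the general case can be deduced from theirs by the composition theorems of Szeg\H{o} and Takagi \cite[\S16]{m66}, but that argument needs the sector to be convex. We use instead an induction on subsets, modeled on the one of Heilmann and Lieb for matching polynomials \cite{hl72}. The half-planes which it preserves are of the kind used in the parabola theorem for continued fractions.

\begin{proof}
Let $w\notin\Sigma_\theta$ and let $\phi$ be the principal argument of $-1/w$. Then $|\phi|<\pi-\theta$, so $c=\cos(\phi/2)$ satisfies
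\be\label{c}
c>0,\qquad c^2>\f{n-1}{p}\ge\f{k}{m+1+k}\quad(0\le k\le n-1).
\ee
Put $z_j=-pt_j/w=|z_j|e^{i\phi}$ and, for $I\subset\{1,\dots,n\}$,
$$P_I(x)=\prod_{j\in I}(x+z_j),\qquad F_I=\int_0^\infty x^mP_I(x)e^{-x}\,\ud x.$$
Expanding the product gives $F_{\{1,\dots,n\}}=p!\,w^{-n}Q(w)$, so we have to prove that this number is not zero.

Let $l\notin I$. We have $xP_I=P_{I\cup\{l\}}-z_lP_I$ and $xP_I'=\sum_{j\in I}(P_I-z_jP_{I\setminus\{j\}})$. Hence an integration by parts in $\int_0^\infty x^{m+1}P_I(x)e^{-x}\ud x$ gives
\be\label{rec}
F_{I\cup\{l\}}=(z_l+m+1+|I|)F_I-\sum_{j\in I}z_jF_{I\setminus\{j\}}.
\ee
We claim that for every $J\subset\{1,\dots,n\}$,
\be\label{ind}
F_J\ne0\qquad\text{and}\qquad\re\Big(e^{-i\phi/2}\f{F_J}{F_{J\setminus\{l\}}}\Big)>c|z_l|\quad\text{for all }l\in J.
\ee
This holds for $J=\emptyset$, since $F_\emptyset=m!$. Suppose that it holds for the proper subsets of a nonempty set $J$. Fix $l\in J$, and put $I=J\setminus\{l\}$, $k=|I|$ and $r_j=e^{-i\phi/2}F_I/F_{I\setminus\{j\}}$ for $j\in I$. By \eqref{rec},
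$$e^{-i\phi/2}\f{F_J}{F_I}=|z_l|e^{i\phi/2}+(m+1+k)e^{-i\phi/2}-\sum_{j\in I}\f{|z_j|}{r_j}.$$
By the induction hypothesis, each term of the last sum has modulus at most $1/c$. The real part is therefore at least $c|z_l|+c(m+1+k)-k/c$, which exceeds $c|z_l|$ by \eqref{c}. In particular $F_J\neq0$. This proves \eqref{ind}, and the assertion on the sector.

Let us bound the moduli. For $|\zeta|\le p/4$, since $p!\ge(p/e)^p$ and $e^{5/4}<4$,
$$\Big|\sum_{k>p}\f{\zeta^k}{k!}\Big|\le\f{(p/4)^p}{3\,p!}\le\f13\Big(\f e4\Big)^p<e^{-p/4}\le|e^\zeta|.$$
So $\sum_{k\le p}\zeta^k/k!\ne0$, and the roots of $\sum_{k\le p}\f{p^k}{k!}w^{p-k}$ lie in the disc $|w|\le4$. By the Gauss-Lucas theorem, so do those of its $m$-th derivative, which is a multiple of $\sum_{k\le n}\binom nk\f{p^k}{(p)_k}w^{n-k}$. Now Szeg\H{o}'s theorem \cite[\S16]{m66} states that if $\sum\binom nka_kw^{n-k}$ and $\sum\binom nkb_kw^{n-k}$ have degree $n$ and roots of modulus at most $R_1$ and $R_2$ respectively, then the roots of $\sum\binom nka_kb_kw^{n-k}$ have modulus at most $R_1R_2$. It remains to apply it to the polynomial just obtained and to $\prod_j(w-t_j)$.
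\end{proof}

The roots of $Q$ give an approximate deconvolution. We prove it by the Laplace method, whose use for finite free transforms is not new: see \cite{af26} for the case $p=n$, and \cite{g22} for the finite rectangular $R$-transform.

\begin{lem}\label{approx}
Suppose $p>n$. Let $\la=n/p$, $\mu=\f1n\sum_j\delta_{t_j}$ and $\sigma=\f1n\sum_j\delta_{w_j}$. Then
$$\sup_{u<0}|M_\sigma(u)-N_\mu(u)|\le\f{3}{\la\sqrt{p-n}}.$$
\end{lem}

\begin{proof}
Let $s>0$. By \eqref{Q},
$$L(s):=\int_0^\infty x^m\prod_j(x+t_j)\,e^{-psx}\,\ud x=\f{p!}{(ps)^{p+1}}\prod_j(1+sw_j).$$
Let $X$ be a random variable whose density $f$ is the integrand divided by $L(s)$. Since $\E X=-L'(s)/(pL(s))$,
\be\label{EX}
s\,\E X=1+\f1p+\la M_\sigma(-s).
\ee
We have $f'=p(h-s)f$, where
$$h(x)=\f1p\Big(\f mx+\sum_j\f1{x+t_j}\Big)=-\omega_\mu(-1/x).$$
Let $x_*>0$ be the solution of $h(x_*)=s$. By \eqref{N},
\be\label{xstar}
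sx_*=1+\la N_\mu(-s)\le1.
\ee
As $f(0)=0$, an integration by parts gives $\int_0^\infty(x_*-x)f'(x)\ud x=1$. Every term of $h$ is decreasing, so by keeping only the first one and then using Jensen's inequality, we get
$$1=p\,\E\big[(x_*-X)(h(X)-h(x_*))\big]\ge m\,\E\f{(X-x_*)^2}{x_*X}\ge m\,\f{(r-1)^2}{r},$$
where $r=\E X/x_*$. Since $m\ge1$, this implies $r<3$, and then $|r-1|\le2/\sqrt m$. By \eqref{EX} and \eqref{xstar},
$\la|M_\sigma(-s)-N_\mu(-s)|\le1/p+2/\sqrt m\le3/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
(i) For each $n$, choose $n$ points in the support of $\mu$, in such a way that their empirical laws tend to $\mu$. Take $p=\lceil n/\la\rceil$, and let $\sigma_n$ be the empirical law of the roots of the polynomial \eqref{Q}. It is conjugation invariant, because $Q$ is real. Since $(n-1)/p<\la$, Proposition \ref{roots} shows that $\sigma_n$ is carried by $\Sigma_{\tl}$, and also by the disc $|t|\le4b$ if $\mu$ is carried by $[0,b]$. By Lemma \ref{approx} and the continuity of $N_\mu(u)$ in $(\mu,\la)$, we have $M_{\sigma_n}\to N_\mu$ pointwise on $(-\infty,0)$. By Lemma \ref{facts}(b), the sequence $(\sigma_n)$ has a limit point, and it has all the required properties.

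(ii) Let $\nu$ be a symmetric law and $H_\nu(z)=\omega_{\nu^2}(z)(1+M_{\nu^2}(z))$. We recall from \cite{bg09} (see also \cite[\S1.1]{bg10}) that $H_\nu$ is a bijection between two intervals of the form $(-\eta,0)$, with $H_\nu(z)\sim z$ at $0$, and that the rectangular $R$-transform $C_\nu$ satisfies
\be\label{CH}
C_\nu(H_\nu(z))=M_{\nu^2}(z)\qquad\text{for $z<0$ close to $0$.}
\ee
Moreover $C_{\nu_1\arc\nu_2}=C_{\nu_1}+C_{\nu_2}$ \cite[Th.~3.12]{bg09}, and $C_{\sqrt{\mu_\la}}(v)=v$ (this is \cite[Th.~1]{bg10} applied to $\delta_1$).

Put $\rho=(\sqrt\mu\arc\sqrt{\mu_\la})^2$ and $\sigma'=\sigma*\delta_1$. The measure $\sigma'$ is sectorial, since $\Sigma_\theta+1\subset\Sigma_\theta$. Let $u<0$ be close to $0$ and let $v=u(1+M_\sigma(u))$. By \eqref{def}, $v=H_{\sqrt\mu}(\omega_\mu\inv(u))$, so \eqref{CH} gives
\be\label{CM}
C_{\sqrt\mu}(v)=M_\sigma(u).
\ee
Define $u'$ by $1/u'=1/u+1$. Since $\sigma$ has mass $1$,
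$$v=\int\f{\ud\sigma(t)}{1/u-t}=\int\f{\ud\sigma'(t)}{1/u'-t}=u'(1+M_{\sigma'}(u')).$$
Consequently
$$M_{\sigma'}(u')=\f vu+v-1=M_\sigma(u)+v=C_{\sqrt\rho}(v).$$
Write $v=H_{\sqrt\rho}(z)$ with $z<0$ close to $0$. By \eqref{CH}, $M_\rho(z)=M_{\sigma'}(u')$, and therefore $\omega_\rho(z)=v/(1+M_\rho(z))=u'$. Hence $N_\rho(u')=M_{\sigma'}(u')$ for all $u'<0$ close to $0$, and then for all $u'<0$ by analyticity.

(iii) The balayage on $\partial\Sigma_\theta$ of the measure found in (i) is a conjugation invariant deconvolution of $\mu$, by Lemma \ref{facts}(c). Any conjugation invariant law $\sigma$ on $\partial\Sigma_\theta$ is the law of $Re^{i\eps\theta}$, with $R\ge0$ and $\eps$ an independent uniform sign, and
$$\widehat\sigma(\xi)=\cosh(\theta\xi)\,\E\big[R^{i\xi}\,;\,R>0\big].$$
Uniqueness thus follows from Lemma \ref{facts}(a) and the injectivity of the Fourier transform.

The map $D_\theta$ is injective because $N_\mu$ determines $\mu$. If $\rho_k\to\rho$ in $\Pp$, then $N_{\rho_k}\to N_\rho$, so $D_\theta(\rho_k)\to D_\theta(\rho)$ by Lemma \ref{facts}(b) and uniqueness. Conversely, suppose that $D_\theta(\rho_k)$ tends to a law $\sigma$. By \eqref{N}, for $s>0$,
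$$\rho_k([1/s,+\infty))\le-2M_{\rho_k}(-s)\le-2N_{\rho_k}(-s)\underset{k\to\infty}{\longrightarrow}-2M_\sigma(-s),$$
and the limit tends to $0$ with $s$. So $(\rho_k)$ is tight. Each of its limit points is mapped to $\sigma$ by $D_\theta$, hence there is only one. This proves that the range is closed and that the inverse is continuous. \qed

\subsection{Remarks on the construction}

\begin{rmq}
If $\mu$ is compactly supported, let $\sigma$ be the compactly supported law given by Theorem \ref{main}(i). Both sides of \eqref{def} are then analytic at $0$, and one can compare their Taylor series. It follows that the formal moments of the deconvolution, considered in \cite{dr07,bg08}, are always the true moments $\int t^k\ud\sigma(t)$ of a bounded normal operator with spectrum in $\Sigma_{\tl}$. By \eqref{CM}, the free cumulants of this operator are the rectangular cumulants of $\sqrt\mu$.
\end{rmq}

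\begin{rmq}
By Theorem \ref{main}(ii), the image under $D_{\tl}$ of $(\sqrt\mu\arc\sqrt{\mu_\la})^2$ is obtained from $D_{\tl}(\mu)$ by a translation followed by a balayage. Thus on the whole of $\Pp$, the embedding $D_{\tl}$ turns the nonlinear operation of adding a Gaussian matrix into the action of a classical Markov kernel.
\end{rmq}

\section{A proof of the lower bounds}\label{s3}

\subsection{The deconvolutions of a Dirac mass}\label{s31}
Let $a>0$. Eliminating $z$ between $N=az/(1-az)$ and $u=z(1+\la N)$, one finds that $N=N_{\delta_a}(u)$ satisfies $\la N^2+(1-au)N-au=0$, that is,
\be\label{quad}
(2\la N+1-au)^2=(1-aue^{i\tl})(1-aue^{-i\tl}).
\ee
For $a=1$, the resulting branch points are the obstruction used in \cite{bg08} to exclude a deconvolution on $[0,+\infty)$. We shall need an explicit complex deconvolution of $\delta_1$.

Let $\mathcal A$ be the arc $\{e^{i\phi}:|\phi|\le\tl\}$, and let $\Delta$ be the square root of $1-2u\cos\tl+u^2$ which is analytic on $\C\setminus\mathcal A$ and equal to $1$ at $0$. It is positive on $(-\infty,1)$. Hence $\Delta(u)=-u+\cos\tl+O(1/u)$ at infinity, and the boundary value of $\Delta$ at $e^{i\phi}\in\mathcal A$ from inside the unit disc is $e^{i\phi/2}\sqrt{2(\cos\phi-\cos\tl)}$. The boundary value from outside is the opposite one.

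By \eqref{quad}, $N_{\delta_1}(u)=(u-1+\Delta(u))/(2\la)$. So $1+N_{\delta_1}$ extends to a bounded analytic function on $\C\setminus\mathcal A$ which vanishes at infinity. Cauchy's formula, for a contour shrinking to $\mathcal A$, gives $1+N_{\delta_1}(u)=\int(1-ut)^{-1}\ud\sigma_*(t)$, where $\sigma_*$ is the image under $\phi\mapsto e^{-i\phi}$ of the complex measure
\be\label{star}
\f{e^{i\phi/2}}{2\pi\la}\sqrt{2(\cos\phi-\cos\tl)}\;\ud\phi,\qquad|\phi|\le\tl.
\ee
Taking $u=0$ shows that $\sigma_*$ has mass $1$. Hence $\sigma_*$ is a deconvolution of $\delta_1$.

\subsection{Proof of Theorem \ref{lower}}
(i) For $\theta=0$, the argument below is a variant of the one showing that a freely infinitely divisible, or quasi-infinitely divisible, law has at most one atom (\cite[Prop.~5.12]{bv93}, \cite[Th.~3.6]{hmsu21}). The exact constant for $\theta>0$ comes from the identity \eqref{trig}.

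For $\mu\in\Pp$, put $\tau=(1-\la)\delta_0+\la\mu$ and
$$g(y)=\int\f{\ud\tau(t)}{y-t}=\omega_\mu(1/y),\qquad y\in\C\setminus[0,+\infty).$$
Let $\Omega$ be the connected component of the open set $\{y:g(y)\notin\Sigma_\theta\}$ which contains $(-\infty,0)$.

Let us first prove that under the hypothesis of the theorem, $g$ is injective on $\Omega$. If $\mu$ itself has a deconvolution $\sigma$ carried by $\Sigma_\theta$, then \eqref{def} reads
$$y=\f{1+\la M_\sigma(g(y))}{g(y)}$$
for $y<0$. This identity extends to $\Omega$ by analyticity, and injectivity follows. Now let $\mu$ be a limit of such laws, with corresponding functions $g_k$ and sets $\Omega_k$. Any two points of $\Omega$ lie, together with $-1$, in a connected open set $V$ which is relatively compact in $\Omega$. Since $g_k\to g$ locally uniformly, $V\subset\Omega_k$ for large $k$. By Hurwitz's theorem, the nonconstant function $g$ is injective on $V$. It is therefore injective on $\Omega$.

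Suppose now that \eqref{atoms} fails at $a$. Choose $\alpha\in(\theta,\pi)$ with $\sin^2(\alpha/2)<\tau(\{a\})$, and put
$$\gamma=(\pi+\alpha)/2,\qquad y_r=a+re^{i\gamma}\quad(r>0).$$
For $\im y>0$ and $\psi_t=\arg(y-t)$, we have $\im y/(y-t)=e^{-i\psi_t}\sin\psi_t$. Hence
\be\label{trig}
\begin{split}
\im y\,\cdot\,\im\big(e^{i\alpha}g(y)\big)&=\int\sin\psi_t\,\sin(\alpha-\psi_t)\,\ud\tau(t)\\
&=\sin^2(\alpha/2)-\int\sin^2(\psi_t-\alpha/2)\,\ud\tau(t).
\end{split}
\ee
For $y=y_r$ we have $\psi_a-\alpha/2=\pi/2$, so the last integral is at least $\tau(\{a\})$ and \eqref{trig} is negative. As $\im g(y_r)<0$, this means that $\arg g(y_r)\in(-\pi,-\alpha)$. Thus $g(y_r)\notin\Sigma_\theta$ for all $r>0$. Moreover, as $r\to\infty$, $(y-a)g(y)\to1$ uniformly on the arc $\{a+re^{i\beta}:\gamma\le\beta\le\pi\}$. For large $r$, this arc joins $y_r$ to $(-\infty,0)$ and $g$ avoids $\Sigma_\theta$ on it, because $\gamma>\theta$. It follows that $y_r\in\Omega$ for all $r>0$.

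Finally, let $r\to0$. By dominated convergence,
$$rg(y_r)\to\tau(\{a\})e^{-i\gamma},\qquad rg(r\zeta)\to\tau(\{0\})/\zeta,$$
the second limit being locally uniform on $\C\setminus[0,+\infty)$. Note that $\tau(\{0\})\ge1-\la>0$. The two limits agree at $\zeta_*=e^{i\gamma}\tau(\{0\})/\tau(\{a\})$. Let $W$ be a connected open set containing $\zeta_*$ and $-1$, relatively compact in $\C\setminus\Sigma_\theta$. For small $r$, the second limit shows that $rW\subset\Omega$, and Hurwitz's theorem provides $\zeta\in W$ such that $g(r\zeta)=g(y_r)$. But $r\zeta$ is close to $0$ and $y_r$ is close to $a$. This contradicts the injectivity of $g$, so \eqref{atoms} holds.

For the case of equality, let $q=\sin^2(\theta/2)/\la$ and $\mu=(1-q)\delta_0+q\delta_a$. If $q=0$, then $\delta_0$ is a deconvolution of $\mu$. Otherwise, Theorem \ref{main}, used with the ratio $\la q$, gives a law $\sigma$ on $\Sigma_\theta$ such that $\delta_a=\sigma\bxt\mu_{\la q}$. Since $M_\mu=qM_{\delta_a}$, the law $(1-q)\delta_0+q\sigma$ satisfies \eqref{def} for $\mu$ and $\la$.

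(ii) Clearly (a) implies (b), and (c) implies (a) by Theorem \ref{main}(i) and Lemma \ref{facts}(c). Suppose that (b) holds. Let $a>0$ and let $\sigma$ be a deconvolution of $\delta_a$ carried by $K$. The function $\Psi(w)=\int t(w-t)^{-1}\ud\sigma(t)$ is analytic on $U_K$ and equal to $N_{\delta_a}(1/w)$ for $w<0$. By \eqref{quad} and analytic continuation,
$$(2\la w\Psi(w)+w-a)^2=(w-ae^{i\tl})(w-ae^{-i\tl})\qquad(w\in U_K).$$
The square of an analytic function has no simple zero, so $ae^{\pm i\tl}\notin U_K$. This holds for all $a>0$, hence the open set $U_K$ does not meet $\partial\Sigma_{\tl}$. As it is connected and contains $-1$, it does not meet $\Sigma_{\tl}$. \qed

\subsection{Proof of Theorem \ref{smooth}}
Let $\kappa$ be the law of $|Y|^{2\tl/\pi}$. Its transform is given by the classical formula $\E|Y|^{ix}=1/\cosh(\pi x/2)$. For $\mu\in\Pp$, write $D_{\tl}(\mu)$ as the law of $Re^{i\eps\tl}$, with $R,\eps,Y$ independent. Then $\int N_\mu(cu)\ud\kappa(c)$ is the $M$-transform of the law of $R|Y|^{2\tl/\pi}e^{i\eps\tl}$. By \eqref{bal}, this law is the balayage on $\partial\Sigma_{\tl}$ of the law of $R$. By Lemma \ref{facts}(c), we can take for $\mu'$ the law of $R$.

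Conversely, let $\kappa$ be a smoothing law and let $\mu'$ correspond to $\mu=\delta_1$. On $(-\infty,0)$, $\mu'$ has the same $M$-transform as the image of $\sigma_*\otimes\kappa$ under multiplication. By Lemma \ref{facts}(a), $\widehat{\mu'}=\widehat{\sigma_*}\,\widehat\kappa$, hence $|\widehat{\sigma_*}|\,|\widehat\kappa|\le1$. By \eqref{star},
$$\re\widehat{\sigma_*}(\xi)=\f1{2\pi\la}\int_{-\tl}^{\tl}e^{\xi\phi}\cos(\phi/2)\sqrt{2(\cos\phi-\cos\tl)}\,\ud\phi.$$
This is an even function of $\xi$, and the integrand is nonnegative. On $[\tl/2,\tl]$, both $\cos(\phi/2)$ and $(\cos\phi-\cos\tl)/(\tl-\phi)$ are bounded below by a positive constant. Therefore, with $c_1,c_2>0$ depending only on $\la$,
$$|\widehat{\sigma_*}(\xi)|\ge c_1e^{\tl|\xi|}\int_0^{\tl/2}e^{-|\xi|x}\sqrt x\,\ud x\ge c_2\,\f{\cosh(\tl\xi)}{(1+|\xi|)^{3/2}},$$
which gives the announced bound. \qed

\section{A relation between square and rectangular convolutions for $\la\le1/2$}

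The last section of \cite{bg08} asks for an injective functional which transforms $\arc$ into $\bxp$. For $\la\le1/2$ we have $\tl\le\pi/2$, so the deconvolution can be put on the imaginary axis. After a rotation it is a law on the real line, and it provides such a functional.

\begin{cor}\label{cauchy}
Let $0<\la\le1/2$. For each symmetric law $\nu$, there is a unique symmetric law $f_\la(\nu)$ on $\R$ whose image under $t\mapsto it$ is a deconvolution of $\nu^2$. The map $f_\la$ is continuous and injective, and for all symmetric laws $\nu,\nu_1,\nu_2$,
$$f_\la(\nu_1\arc\nu_2)=f_\la(\nu_1)\bxp f_\la(\nu_2),\qquad f_\la(\nu\arc\sqrt{\mu_\la})=f_\la(\nu)*\f{\ud x}{\pi(1+x^2)}.$$
For $1/2<\la<1$ and $\nu^2=\delta_1$, no law has the property which defines $f_\la(\nu)$.
\end{cor}

\begin{proof}
Existence, uniqueness, continuity and injectivity are given by Theorem \ref{main}(iii) with $\theta=\pi/2$. The last assertion follows from Theorem \ref{lower}(i).

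Let $\eta=f_\la(\nu)$ and $\sigma=D_{\pi/2}(\nu^2)$, and let $G_\eta(\zeta)=\int(\zeta-t)^{-1}\ud\eta(t)$. By \cite{bv93}, the $R$-transform $R_\eta(z)=zG_\eta\inv(z)-1$ is analytic in a truncated cone at $0$ around the negative imaginary axis, it characterizes $\eta$, and it is additive under $\bxp$. For $u<0$ close to $0$, put $\zeta=1/(iu)$ and $v=u(1+M_\sigma(u))$. Then
$$G_\eta(\zeta)=iu\int\f{\ud\eta(t)}{1-iut}=iv,$$
so that by \eqref{CM},
$$R_\eta(iv)=\zeta G_\eta(\zeta)-1=M_\sigma(u)=C_\nu(v).$$
This holds for all $v<0$ close to $0$, and the first formula follows from the additivity of $C_\nu$. Since $C_{\sqrt{\mu_\la}}(v)=v$, the $R$-transform of $f_\la(\nu\arc\sqrt{\mu_\la})$ is $R_\eta(z)-iz$. Its Cauchy transform is thus $G_\eta(\zeta+i)$, which is the second formula.
\end{proof}

\begin{rmq}
If $\nu^2=\sigma\bxt\mu_\la$ with $\sigma\in\Pp$, then by \eqref{bal}, $f_\la(\nu)$ is the scale mixture of Cauchy laws with mixing measure $\sigma$. The behavior of such mixtures under free convolutions was studied by Arizmendi and Hasebe \cite{ah16}. Corollary \ref{cauchy} also covers the laws which have no deconvolution in $\Pp$. For example, take $\la=1/2$ and $\nu^2=\delta_1$, the law excluded in \cite{bg08}. Section \ref{s31} gives $N_{\delta_1}(u)=u-1+\sqrt{1+u^2}$, so $f_{1/2}(\nu)$ has Cauchy transform $(\sqrt{\zeta^2-1}-i)/\zeta^2$. Hence $\delta_1=\sigma\bxt\mu_{1/2}$, where $\sigma$ is the law of $iX$ and $X$ has density
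$$x\mapsto\f{1-\sqrt{\max(1-x^2,0)}}{\pi x^2}.$$
\end{rmq}

\end{document}
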